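# Sharper Communication Lower Bounds for Direct Convolution: The Constant $2+\sqrt3$ and the Cost of Halos

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer with $N$ multiplications and sliding window reuse $R$ needs $\Omega(N/\sqrt{RS})$ off-chip transfers on a chip that holds $S$ words. The strongest known refinements have leading terms $2N/\sqrt{RS}$ for small kernels and $9N/(4S)$ for large kernels. We improve both for direct convolution with one word per value. First, every layer needs at least $(2+\sqrt3)N/S$ transfers, less the number of outputs. The constant is optimal: for fixed $S\ge5$ and sufficiently long kernel and output rows, the best number of multiplications per transfer is within $1+o(1)$ of $(2-\sqrt3)S$. The matching dataflow beats the sliding window, whose constant is $4$. Second, for square kernels of size at least $2\times2$ with unit stride and $R\le S$, the term $2N/\sqrt{RS}$ can be multiplied by $1+\Omega((R/S)^{1/4})$. The order of this correction is optimal as $R/S\to0$.

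## I. Introduction

Convolutional neural network (CNN) accelerators spend much of their energy moving data between an off-chip DRAM and a small on-chip memory. A communication lower bound tells a designer how much of this cost remains under the best possible dataflow.

Chen, Han and Wang [1] proved the bound $Q=\Omega(N/\sqrt{RS})$ on the off-chip communication $Q$ of a layer, and designed a tiled dataflow from it. To our knowledge, the strongest bound with explicit constants is due to A. Chen, Demmel, Dinh, Haberle and Holtz [2, Theorem 2.1]. For equal word sizes, its memory-dependent part is

$$Q\ge\max\left\{\frac{9N}{4S}-S,\ \frac{2N}{\sqrt{RS}}-2S\right\}.\tag{1}$$

Each term leaves a gap. For large kernels, the usual dataflow keeps about $S/2$ partial sums (Psums) and a sliding window of about $S/2$ inputs. It costs about $4N/S$. For small kernels, tiled dataflows exceed (1) because they reload the halo of inputs around each tile, and (1) does not say whether such an overhead is necessary.

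This paper makes three contributions, all for direct convolution. Let $N_O$ be the number of outputs.

- For every layer we prove (Theorem 1)
$$Q\ge(2+\sqrt3)\frac NS-N_O.$$
The proof follows the memory one event at a time with a potential function.
- For unit stride and $K\times K$ kernels with $K\ge2$, we prove (Theorem 2)
$$Q\ge\frac{2N}{\sqrt{RS}}\left(1+\frac1{32+36(S/R)^{1/4}}\right)-2S.$$
- We give a dataflow for very long kernels which shows that $2+\sqrt3$ cannot be increased (Theorem 3). The tiled dataflow of [1] shows that the correction in Theorem 2 has the right order when $R/S$ is small (Theorem 4).

## II. Background

### A. Convolutional Layers

We use the notation of [1]. A layer has batch size $B$, $C_I$ input channels, $C_O$ output channels, kernels of size $H_K\times W_K$, output channels of size $H_O\times W_O$, and stride $D$. It computes

$$\mathrm{out}[n,s,p,q]=\sum_{r,k,l}\mathrm{in}[n,r,Dp+k,Dq+l]\cdot\mathrm{w}[s,r,k,l].\tag{2}$$

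Each product in (2) is a *term*. We put

$$N_O=BW_OH_OC_O,\qquad N=N_OW_KH_KC_I,\qquad R=W_KH_K/D^2.$$

Inputs and weights are the two kinds of *operands*. Operands and outputs are *items*. A term involves three items, any two of which determine the third. Throughout, $g=2-\sqrt3=0.26794\ldots$ and $t_+=\max(t,0)$.

### B. Related Work

Demmel and Dinh [3] determined the communication of direct convolution up to constant factors, and identified the two regimes in (1). Explicit constants for small kernels were also derived in [4]–[6]. These works follow Hong and Kung [7] in bounding the work of each segment of an execution separately.

Our proof of Theorem 1 uses the potential method [8] instead. Its quotas were suggested by the counting of extreme elements in the integer case of Pollard's inequality [9] and by the rank count of bipartite rigidity [10]. Neither result is needed in the proof.

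Theorem 2 uses segments of length $2S$, as in Smith et al. [11] and in [2], together with an isoperimetric estimate. Isoperimetry has been used earlier to bound the overhead of stencil computations, for example by Hupp and Jacob [12]. Alternating which operand is cached, as our dataflow does, occurs in the multi-precision multiplication of Hutter and Wenger [13].

### C. Preliminary: Red-Blue Pebble Game

We use the two-level model of [7] and allow any summation order. The chip holds $S\ge3$ words and is initially empty. An execution may

- load, store or discard a word;
- multiply an on-chip input by an on-chip weight, and put the product in a free word or add it to an on-chip Psum;
- add two on-chip Psums of the same output.

Recomputation is allowed. At the end, the DRAM must hold each output as the sum of its terms, each taken once. The cost $Q$ is the number of loads and stores, and $Q^*$ is its minimum for the layer. As in [1], Winograd and Fourier methods are excluded.

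A *trace* is a sequence of events, each of which is the arrival or departure of one item. It starts and ends with no resident items and never has more than $S$. The three items of every term must be resident together at some time. We *credit* the term to the first event after which this happens. The following reduction is similar to [11, Lemma 3.1].

**Lemma 1.** *Every execution gives a trace with $A_1$ operand arrivals and $A_2$ output arrivals, where*
$$Q\ge A_1+2A_2-N_O\ge A_1+A_2.$$

*Proof.* Call an operand resident while a copy of it is on chip. Each operand arrival is then a load.

Follow the final value of an output backwards through the operations, loads and stores that produced it. Each of its terms is used once, so this history is a tree. An on-chip Psum in the tree is live from its creation until its use in the tree. Call the output resident while it has a live Psum.

Different resident items occupy different words. The items of a term are all resident just after its multiplication in the tree. Every stay of an output ends with a store in the tree, and each such store except the final one is matched by a load. An output with $m\ge1$ stays therefore costs at least $2m-1$ transfers. Discarding all words at the end completes the trace. ∎

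## III. Layer-Wise Lower Bounds of Off-Chip Communication

### A. Relation Between Convolutions and Ordered Sets

Assign vectors to the items in (2) by

$$\mathrm{in}[n,r,p,q]\mapsto(n,r,0,p,q),\qquad \mathrm w[s,r,k,l]\mapsto(0,r,-s,k,l),$$
$$\mathrm{out}[n,s,p,q]\mapsto(n,0,s,Dp,Dq).$$

Compose this with an injective additive map $\mathbb Z^5\to\mathbb R$. Items of the same kind now have distinct real positions, and every term with input $x$, weight $y$ and output $z$ satisfies

$$x-y=z.$$

Consider a moment of a trace with $a$ inputs, $b$ weights and $c$ outputs resident. Put $d=a+b$.

**Views.** Each resident output $p$ is the *pivot* of two *views*.

- In the view $(p,+)$, sort the operands by increasing key. An input $x$ has key $x$, a weight $y$ has key $y+p$, and inputs come first in ties. The resident outputs $z\le p$ form the *side* of the inputs. The other resident outputs form the side of the weights.
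- In the view $(p,-)$, reverse this order and exchange the two sides.

The order of a view does not change while its pivot is resident. Three properties follow directly from the definition.

- **Property 1.** In every view, if the output of a term is resident, it lies on the side of whichever operand of the term comes first.
- **Property 2.** A resident output lies on the side of a given operand in exactly $c$ of the $2c$ views.
- **Property 3.** Fix an operand $v$ and a sign. The $c$ views of that sign can be listed so that the side of $v$ grows by one output at each step. An output $z$ is outside this side in all views listed before the one with pivot $z$, and inside it in all views listed after.

**Pairs.** A pair $(v,z)$ of a resident operand and a resident output has one of three states. It is *open* when the later of its two items arrives. It becomes *linked* when a term containing both items is credited, which may happen at that same arrival. The other operand of that term is the *partner* of $v$. The pair becomes *spent* when the partner departs. A pair is forgotten when $v$ or $z$ departs.

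A pair lies in at most one term, and a term is credited once. Hence crediting a term turns exactly two open pairs into linked pairs.

**Quotas and discounts.** Fix a view and a resident operand $v$. We use the following counts.

| Symbol | Meaning |
|---|---|
| $\alpha(v)$, $\beta(v)$ | outputs on the side of $v$, and on the other side |
| $i(v)$, $j(v)$ | resident operands after $v$ of the same kind, and of the other kind |
| $u(v)$, $w(v)$ | open pairs, and spent pairs, $(v,z)$ with $z$ on the side of $v$ |

Call $v$ *leading* if $i(v)<\beta(v)$. Its *quota* and its *discount* are

$$k(v)=\begin{cases}(\alpha(v)-j(v))_+&\text{if }v\text{ is leading},\\0&\text{otherwise},\end{cases}\qquad \delta(v)=(k(v)-w(v))_+.$$

By Property 1, the linked pairs on the side of $v$ have distinct partners, all of which come after $v$. Thus $0\le\alpha(v)-u(v)-w(v)\le j(v)$. It follows that

$$0\le\delta(v)\le u(v),\qquad\text{and}\qquad \delta(v)\ge u(v)-j(v)\ \text{ if }v\text{ is leading}.\tag{3}$$

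The sum of the quotas does not depend on the positions of the items. Let $f(t)=(t^3-t)/6$ for integers $t\ge0$, and let $f(t)=0$ for $t<0$.

**Lemma 2.** *The sum of $k(v)$ over all views and all resident operands is $2\,(f(c)-f(c-d))$.*

*Proof.* Take a view with $\alpha$ outputs on the input side and $\beta=c-\alpha$ on the weight side. Scan the resident operands from last to first and track

$$(\beta-\#\text{inputs scanned})_+\,(\alpha-\#\text{weights scanned})_+.$$

Scanning $v$ lowers this product by exactly $k(v)$. The quotas in the view therefore sum to $\alpha\beta-(\beta-a)_+(\alpha-b)_+$. For one sign $\alpha$ runs over $1,\dots,c$, and for the other over $0,\dots,c-1$. Each sign contributes $f(c)-f(c-d)$. ∎

### B. Theoretical Derivation of the Constant $2+\sqrt3$

Let $P$ be the number of open pairs. Let $\Gamma$ be the sum of the discounts over all views and resident operands. With $c_0=\lfloor4S/7\rfloor\ge1$, define the potential

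$$\Phi=\frac P2-\frac{\Gamma}{2\max(c,c_0)}.\tag{4}$$

The first part treats each open pair as half of a future term. The second part is the saving that comes from the order. By Property 2,

$$\Phi=\frac1{2c}\sum_{\text{views}}\sum_v\bigl(u(v)-\delta(v)\bigr)\qquad\text{when }c\ge c_0.\tag{5}$$

The *charge* of an event is the number of terms credited to it plus the change in $\Phi$. Since $\Phi=0$ at both ends of a trace, the charges sum to $N$. We bound the charge of each type of event.

**Lemma 3.** *An operand arrival has charge at most $gS$. An operand departure has charge at most $0$.*

*Proof.* Both charges vanish if $c=0$, so let $c\ge1$.

Suppose an operand arrives when $d$ operands are resident, so that $c+d+1\le S$. It creates $c$ pairs, and each credited term uses two open pairs. The credited terms and the change in $P/2$ therefore add up to $c/2$.

The new operand has no spent pairs, so its discount equals its quota in every view. For any other operand, $w$ is unchanged and $k$ does not increase. Its discount falls by at most the fall in its quota. Hence $\Gamma$ grows by at least as much as the sum of the quotas. By Lemma 2, that sum grows by

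$$2\bigl(f(c-d)-f(c-d-1)\bigr)\ge(c-d-1)_+^2\ge(2c-S)_+^2.$$

The charge is thus at most

$$\frac c2-\frac{(2c-S)_+^2}{2\max(c,c_0)}.\tag{6}$$

There are three cases.

- If $c\le S/2$, then (6) is at most $S/4$.
- If $c>S/2$ and $c\ge c_0$, then (6) equals $2S-\frac{3c}2-\frac{S^2}{2c}\le(2-\sqrt3)S$.
- If $S/2<c<c_0$, put $h=2c-S$. Then (6) equals $\frac S4+\frac h4-\frac{h^2}{2c_0}\le\frac S4+\frac{c_0}{32}\le\frac{15}{56}S<gS$.

Now let an operand $v$ depart. By Property 2, $P/2$ falls by $\frac1{2c}\sum_{\text{views}}u(v)$. By (3), this covers the loss of the discounts of $v$.

For another operand $v'$, the counts $i(v')$ and $j(v')$ do not increase. The count $w(v')$ increases, by one, only if $v$ was its partner in a linked pair on its side. In that case $v$ came after $v'$, so $j(v')$ falls by one. Thus $\delta(v')$ does not decrease, and $\Phi$ does not increase. ∎

The next two lemmas concern events that move the number of outputs between $n=c-1$ and $c$. The number of operands is $d\le S-c$. If $c>c_0$, then $7c\ge4S+1$, and so

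$$c\ge2,\qquad d\le\frac{3S-1}7,\qquad t:=\frac dc\le\frac34,\qquad d\le n.\tag{7}$$

**Lemma 4.** *An output arrival that raises the number of outputs to $c$ has charge at most $(S-c)/2$ if $c\le c_0$, and at most $0.28S$ if $c>c_0$.*

*Proof.* Let $z$ arrive. It creates $d$ pairs, so the credited terms and the change in $P/2$ add up to $d/2$. In the old views, $w$ is unchanged and no quota decreases. Hence no discount decreases. If $c\le c_0$, the denominator in (4) is unchanged, and the first claim follows.

Let $c>c_0$. Fix an operand $v$ and a sign. Let the sum of $\delta(v)$ over the views of this sign be $T$ before the arrival and $T+G$ after it. These discounts contribute

$$\frac T{2n}-\frac{T+G}{2c}=\frac1{2c}\left(\frac Tn-G\right)\tag{8}$$

to the charge. Let $m$ be the number of resident operands of the kind opposite to $v$. We divide the old views of this sign into two classes.

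*Views in which $z$ joins the side of $v$.* A positive discount is at most $n$ and increases by one. These views make a nonpositive contribution to $T/n-G$.

*Views in which $z$ joins the other side.* Only views in which $v$ was leading contribute to $T$. If there are any, let $W_0$ be the last of them in the list of Property 3. Let $W^*$ be its successor in the list after the arrival. Then $W^*$ is either the new view with pivot $z$, or an old view of the second class in which $v$ was not leading.

The value of $\beta(v)$ in $W^*$ after the arrival equals its value in $W_0$ before the arrival. So $v$ is now leading in $W^*$, and its whole discount $G^*$ there is part of $G$. By (3), $u(v)\le G^*+m$ in $W^*$.

The side of $v$ in $W^*$ contains its side in every contributing view of the second class. Pairs with old outputs have not changed state. In each such view, therefore, the old discount was at most $G^*+\min(\alpha(v),m)$.

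There are at most $n$ such views. Combining the two classes gives

$$\frac Tn-G\le\frac1n\sum_{\text{second class}}\min(\alpha(v),m).$$

Suppose that $r$ old outputs lie below $z$. Over both signs, $\alpha(v)$ takes the values $1,\dots,r$ and $0,\dots,n-r-1$ in the second class. Since $m\le n$, the sum of $T/n-G$ over both signs is at most

$$\frac1n\sum_{\alpha=1}^n\min(\alpha,m)=m-\frac{m(m-1)}{2n}.$$

Here $m=b$ for each of the $a$ inputs, and $m=a$ for each of the $b$ weights. Summing (8), we find that the charge is at most

$$\frac d2+\frac{ab}c\left(1-\frac{d-2}{4n}\right)\le d\left(\frac12+\frac t4-\frac{t^2}{16}\right)+\frac{t^2}8.$$

For $d\ge2$ this inequality uses $ab\le d^2/4$ and $n\le c$. For $d<2$ it holds because $ab=0$. The last expression increases with $t$ on $[0,3/4]$. By (7), it is at most

$$\frac{167}{256}\cdot\frac{3S-1}7+\frac9{128}\le\frac{501}{1792}S<0.28S.\qquad∎$$

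**Lemma 5.** *An output departure that lowers the number of outputs from $c$ has charge at most $c/2$ if $c\le c_0$, and at most $0.255S$ if $c>c_0$.*

*Proof.* Let $z$ depart, and first let $c\le c_0$. The number $P$ does not increase. In a surviving view, neither $k$ nor $w$ increases, so a discount falls by at most the fall in its quota. In the two deleted views, $\delta\le k$. By Lemma 2, $\Gamma$ falls by at most $2(f(c)-f(c-1))=c(c-1)$. The charge is at most $c(c-1)/(2c_0)\le c/2$.

Now let $c>c_0$. Formula (5) holds for the potential $\Phi$ before the event and for the potential $\Phi'$ after it. Its summands $u(v)-\delta(v)$ are nonnegative. We bound their increase in the surviving views.

*Views in which $z$ is not on the side of $v$.* The summand changes only if $v$ stops being leading, which requires $\beta(v)=i(v)+1$. This happens in at most one view of each sign, and the increase is at most $u(v)$.

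By Property 3, the side of $v$ is strictly larger in the deleted view of the same sign. There $v$ was not leading, and its summand was at least as large as this increase. Deleting that summand pays for the increase.

*Views in which $z$ is on the side of $v$.* Here $\alpha(v)$ falls by one and $\beta(v)$ is unchanged.

- If $(v,z)$ is open, $u(v)$ falls by one and $\delta(v)$ falls by at most one.
- If $(v,z)$ is spent, neither $u(v)$ nor $\delta(v)$ changes.
- If $(v,z)$ is linked, the summand increases by at most one, and only if $k(v)>0$.

It remains to count the last case. Let the linked pairs at $z$ come from $e$ terms $(x_s,y_s,z)$, $0\le s<e$. Their operands are distinct, so $2e\le d<c$. Fix a sign. Since $x_s-y_s$ is constant, we can number the terms so that both $x_0,x_1,\dots$ and $y_0,y_1,\dots$ run from last to first in every view of this sign.

In such a view, exactly one operand $v\in\{x_s,y_s\}$ has $z$ on its side, and it comes before its partner. Hence $i(v)\ge s$ and $j(v)\ge s+1$. If $k(v)>0$, both sides contain at least $s+1$ outputs. At most $c-2s-1$ views of this sign have that property. The total increase over both signs is at most

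$$2\sum_{s=0}^{e-1}(c-2s-1)=2e(c-e)\le d\left(c-\frac d2\right).$$

We have shown that $2n\Phi'\le2c\Phi+d(c-d/2)$. Equivalently,

$$c\,(\Phi'-\Phi)\le\Phi'+\frac d2\left(c-\frac d2\right).\tag{9}$$

To bound $\Phi'$, note that $u\le\alpha-w$ and $\delta\ge k-w$, so $u-\delta\le\alpha-k$. For each operand, $\alpha(v)$ sums to $n^2$ over the $2n$ views. Lemma 2 and $d\le n$ give

$$\Phi'\le\frac{dn}2-\frac{f(n)-f(n-d)}n=\frac{d^2}2-\frac{d^3-d}{6n}\le\frac{d^2}2-\frac{d^3-d}{6c}.$$

Substituting in (9), the charge is at most

$$d\left(\frac12+\frac t4-\frac{t^2}6\right)+\frac t{6c}.$$

This expression increases with $t$ on $[0,3/4]$. By (7), it is at most

$$\frac{19}{32}\cdot\frac{3S-1}7+\frac1{16}\le\frac{57}{224}S<0.255S.\qquad∎$$

These lemmas give the main result.

**Theorem 1.** *In the model of Section II-C, every execution of every convolutional layer satisfies*

$$Q\ge(2+\sqrt3)\,\frac{BW_OH_OC_OW_KH_KC_I}{S}-BW_OH_OC_O.$$

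*Proof.* Take the trace of Lemma 1. For each $c$, the number of outputs moves from $c-1$ to $c$ as often as it moves back. Pair these events.

By Lemmas 4 and 5, two paired events have total charge at most $S/2$ if $c\le c_0$, and at most $0.535S$ otherwise. Both values are less than $2gS=0.5358\ldots S$. Adding the charges of Lemma 3 gives

$$N\le gS\,(A_1+2A_2)\le gS\,(Q+N_O).$$

Finally, $1/g=2+\sqrt3$. ∎

The first term of (1) has the larger coefficient of $N$ exactly when $R>64S/81$. In that range $N_O\le N/R<81N/(64S)$, so Theorem 1 gives $Q>2.46N/S$ even for one input channel. The coefficient tends to $3.732\ldots$ as $C_IH_KW_K/S$ grows.

### C. Theoretical Derivation of the Halo Term

Now let $D=1$ and $H_K=W_K=K\ge2$, so that $R=K^2$. We first show that a finite set of pixels loses part of its sliding window reuse, whatever its shape. Define the increasing function

$$\rho(\mu)=1-\frac1{32+16\sqrt{\mu/R}}.$$

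**Lemma 6.** *Let $I$ be a set of inputs of one input channel and $O$ a set of outputs of one output channel, taken from any images. Let $F$ be a subset of the $R$ weights joining these channels, and put $\mu=\sqrt{|I||O|}$. The number $m$ of terms whose items lie in $I$, $F$ and $O$ satisfies*
$$m\le\rho(\mu)\,\mu\sqrt{R|F|}.$$

*Proof.* Regard $I$ and $O$ as sets of pixels in $B$ copies of $\mathbb Z^2$. We count pairs of pixels whose difference is an offset in $F$. Exchanging $I$ and $O$ only reflects the offsets, so we may assume $0<|O|\le|I|$. Then $|O|\le\mu$, and

$$m\le|F|\,\mu.\tag{10}$$

Let $X$ be the sum of $\min(K,n)$ over all rows, where $n$ is the number of points of $O$ in the row. By symmetry, assume that the corresponding sum over columns is at most $X$.

At most $2X$ points of $O$ lie in a row or column with fewer than $K$ points. The remaining points lie in at most $X/K$ rows and at most $X/K$ columns. Thus $|O|\le2X+(X/K)^2$. Either $X\ge K\sqrt{|O|}$, or this inequality gives $|O|\le X(2+\sqrt{|O|}/K)$. In both cases,

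$$X\ge\frac{|O|}{2+\sqrt{\mu/R}}.\tag{11}$$

Let $\chi$ be the indicator of one full kernel row. In a row with $n$ points, there are $(n-|s|)_+$ ordered pairs of points whose ranks differ by $s$. Their distance is at least $|s|$. The row's contribution to $\|1_O*\chi\|_2^2$ is therefore at most

$$\sum_{|s|<K}(K-|s|)(n-|s|)_+\le K^2n-\frac{K^2-1}3\min(K,n).$$

Here we used $\min(|s|,n)\ge|s|\min(K,n)/K$. Since $K\ge2$, summing over the rows gives $\|1_O*\chi\|_2^2\le R(|O|-X/4)$.

The full kernel consists of $K$ translates of one row. Applying Cauchy–Schwarz to each translate and using (11), we obtain

$$m\le K\sqrt{|I|}\,\|1_O*\chi\|_2\le R\mu\sqrt{1-\eta},\qquad\eta=\frac1{8+4\sqrt{\mu/R}}.$$

Take the geometric mean of this bound and (10), and use $(1-\eta)^{1/4}\le1-\eta/4=\rho(\mu)$. ∎

**Theorem 2.** *In the model of Section II-C, every execution of a layer with unit stride and $K\times K$ kernels, $K\ge2$, satisfies*

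$$Q\ge\frac{2N}{\sqrt{RS}}\left(1+\frac1{32+36(S/R)^{1/4}}\right)-2S.$$

*Proof.* Cut the trace into segments of $2S$ arrivals, with possibly fewer in the last. Suppose that $s_I$ inputs, $s_F$ weights and $s_O$ outputs are resident at some time in a given segment. Their sum is at most $3S$. Hence

$$s_Is_Fs_O\le S^3,\qquad s_Is_O\le9S^2/4.$$

Apply Lemma 6 to these items for each pair of an input channel and an output channel. Over all pairs, $\sum|F|=s_F$ and $\sum\mu^2=s_Is_O$. Put $U=5\sqrt{RS}$, and let the pairs with $\mu>U$ account for a fraction $\varphi$ of $\sum\mu^2$.

By Cauchy–Schwarz, the pairs with $\mu\le U$ give at most $\rho(U)\sqrt{R(1-\varphi)s_Is_Fs_O}$ terms. Each other pair gives at most $R\mu\le R\mu^2/U$ terms. The segment is therefore credited with at most

$$\sqrt R\,S^{3/2}\left(\rho(U)\sqrt{1-\varphi}+0.45\varphi\right)\le\rho(U)\sqrt R\,S^{3/2}$$

terms. The last step uses $\sqrt{1-\varphi}\le1-\varphi/2$ and $\rho(U)\ge31/32$.

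The trace has at most $Q$ arrivals by Lemma 1. Hence $Q\ge2N/(\rho(U)\sqrt{RS})-2S$. The theorem follows from $1/\rho\ge1+(1-\rho)$ and $16\sqrt5<36$. ∎

## IV. Communication-Optimal Dataflow

### A. Dataflow for Long Kernels

The bound (6) reaches $gS$ at $c=S/\sqrt3$. This suggests giving that share of the memory to Psums. For $S\ge5$, set

$$c=\left\lceil\frac{S-1}{\sqrt3}\right\rceil,\qquad d=S-1-c,\qquad h=c-d.$$

Then $c\ge3$ and $0<h<c$.

First consider a one-dimensional convolution with weights $0\le y<K$, outputs $0\le z<L$ and inputs $x=y+z$. Divide the outputs into consecutive blocks of size $c$, and keep the Psums of one block on chip. We describe the block $0\le z<c$. The other blocks are handled by shifting $x$ and $z$ by a multiple of $c$. Items and terms outside the convolution are skipped.

A *round* starts with the inputs $0,\dots,d-1$ on chip and has four steps.

1. Load the weights $-h,\dots,-1$ one at a time. Multiply each by all $d$ inputs and discard it.
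2. For $s=0,\dots,d-1$, load weight $s$, multiply it by the inputs $s,\dots,d-1$, and discard input $s$.
3. Load the inputs $d,\dots,c-1$ one at a time. Multiply each by all $d$ weights and discard it.
4. For $s=0,\dots,d-1$, discard weight $s$, load input $c+s$, and multiply it by the weights $s+1,\dots,d-1$.

Each product has $0\le x-y<c$ and is accumulated at once. The round uses at most $c+d+1=S$ words and makes at most $2c$ loads. It ends with the inputs $c,\dots,c+d-1$ on chip. The next round repeats these steps with $x$ and $y$ increased by $c$.

A weight loaded in step 2 meets all $c$ outputs of the block. A weight loaded in step 1 meets precisely those inputs of the block whose residue modulo $c$ is less than $d$. Over all rounds and blocks, every term is therefore computed once, except for the terms with

$$x\bmod c\ge d\qquad\text{and}\qquad y\bmod c\ge d.$$

These remaining terms fall into $h^2$ classes according to the two residues. Within a class,

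$$y=y_0+cy',\qquad z=z_0+cz',\qquad x=y_0+z_0+c(y'+z').$$

Each class is thus a one-dimensional convolution with at most $\lceil K/c\rceil$ weights and $\lceil L/c\rceil$ outputs. We process it recursively, accumulating into the Psums stored in the DRAM.

**Theorem 3.** *Fix $S\ge5$. For any sequence of layers in which $W_O\to\infty$ and $W_K/D\to\infty$,*

$$(2-\sqrt3)S-1\le\liminf\frac N{Q^*}\le\limsup\frac N{Q^*}\le(2-\sqrt3)S.$$

*In particular, no larger constant can replace $2+\sqrt3$ in Theorem 1.*

*Proof.* The last inequality follows from Theorem 1, because $N_O/N\to0$.

For the first, fix an image, two channels, an output row, a kernel row, and a residue of the kernel column modulo $D$. The corresponding terms form a one-dimensional convolution with $L=W_O$ and $K\ge\lfloor W_K/D\rfloor$. These convolutions partition the terms of the layer, so it suffices to bound the cost of one.

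A block needs at most $\lceil K/c\rceil+1$ rounds, $d$ initial loads, and $2c$ transfers of Psums. The first level of the recursion costs at most

$$2c\,\lceil L/c\rceil\,(\lceil K/c\rceil+3)=(2/c+o(1))KL.$$

Stop after a fixed number $\ell$ of levels, and compute each remaining term separately with four transfers. As $K,L\to\infty$, the cost per term is at most

$$\frac2c\sum_{r=0}^{\ell-1}\left(\frac hc\right)^{2r}+4\left(\frac hc\right)^{2\ell}+o(1).$$

Since $\ell$ is arbitrary,

$$\liminf\frac N{Q^*}\ge\frac{c^2-h^2}{2c}=g(S-1)-\frac3{2c}\left(c-\frac{S-1}{\sqrt3}\right)^2\ge gS-g-\frac12>gS-1.$$

The final statement follows by taking $S$ large. ∎

### B. Dataflow for Small Kernels

The tiled dataflow of [1] matches the order of the correction in Theorem 2.

**Theorem 4.** *Let $D=1$ and $H_K=W_K=K\ge2$, and let $\varepsilon=(R/S)^{1/4}$ be smaller than a suitable absolute constant. There are arbitrarily large layers with*
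$$Q^*=\frac{2N}{\sqrt{RS}}\bigl(1+\Theta(\varepsilon)\bigr),$$
*where the implied constants are absolute.*

*Proof.* The lower bound is Theorem 2 with $N$ large. For the upper bound, set

$$t=\lfloor(RS)^{1/4}\rfloor=\lfloor K/\varepsilon\rfloor,\qquad q=\left\lfloor\frac{S-1-(t+K-1)^2}{t^2}\right\rfloor.$$

Since $t^2\le\varepsilon^2S$, we have $qt^2=(1-O(\varepsilon^2))S$. Take $W_O$ and $H_O$ divisible by $t$, $C_O$ divisible by $q$, and $C_I\ge\varepsilon^{-3}$.

Keep a $t\times t$ tile of Psums on chip for each of $q$ output channels. For each input channel, load the $(t+K-1)^2$ inputs of the tile, and then load its $qR$ weights one at a time. The number of loads per term is

$$\frac{(t+K-1)^2}{qRt^2}+\frac1{t^2}=\frac{2+O(\varepsilon)}{\sqrt{RS}}.$$

The number of stores per term is $1/(RC_I)\le\varepsilon/\sqrt{RS}$. ∎

### C. Summary

The table lists transfers per term for large layers and large $S$, with $\varepsilon=(R/S)^{1/4}$.

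| Regime | Lower bound of [2] | New lower bound | Achieved |
|---|---|---|---|
| Very long kernel and output rows | $2.25/S$ | $(2+\sqrt3)/S$ | $(2+\sqrt3)/S+O(S^{-2})$ |
| Square kernels, $K\ge2$, $D=1$, $R\ll S$ | $2/\sqrt{RS}$ | $(2+\Omega(\varepsilon))/\sqrt{RS}$ | $(2+O(\varepsilon))/\sqrt{RS}$ |

## V. Conclusions

For direct convolution, the optimal constant in the large-kernel communication bound is $2+\sqrt3$. It is approached by giving a fraction $1/\sqrt3$ of the memory to Psums and letting inputs and weights take turns in the rest. For small square kernels with $K\ge2$ and unit stride, every dataflow pays a relative overhead of order $(R/S)^{1/4}$ on large layers, the same order as the halos of a tiled dataflow.

Two questions remain open. The dataflow of Theorem 3 needs kernel rows far longer than $S$, so the exact cost is not determined when $R$ and $S$ are comparable. Theorems 2 and 4 determine the order of the halo term but not its coefficient.
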